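# The price of a fixed basis for stationary regressors on a convex domain

Claude

*Autonomous unpublished manuscript*

**Abstract:** Functional regression simplifies when the eigenvectors of the covariance operator are known, and stationarity has been offered as a reason to know them. No basis diagonalizes all stationary covariance operators on a convex body, however, and we ask how close the best fixed orthonormal basis comes. Consider stationary regressors of variance one on a convex body $T\subset\mathbb R^d$ of volume one. The loss of a basis is the worst-case factor by which discarding the off-diagonal covariances inflates either the effective dimension or the limiting regression predictor, at regularization level $\delta$. As $\delta\to0$, the smallest loss has order $\log^{2d}(1/\delta)$ if and only if $T$ is a polytope. If $d\ge2$ and the boundary contains a smooth piece of positive Gaussian curvature, it has order $\delta^{-(d-1)/(d+1)}$, and no convex body has a larger order. In both cases one basis attains the order for all small $\delta$. For general convex bodies we give upper and lower bounds, which need not match.

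*AMS subject classifications:* Primary 62R10; secondary 42C15, 52A20, 60G60

*Keywords and phrases:* Functional regression, stationary regressor, Karhunen–Loève basis, effective dimension, Macbeath region

## 1. Introduction

Ruymgaart, Wang and Wei [13] study functional linear regression when the eigenvectors of the covariance operator $\Sigma$ of the regressor are known. They keep only the diagonal of the sample covariance operator in the known basis, add $\delta I$, and invert. Their motivation, taken from Johannes (see [10]), is that a stationary regressor on $[0,1]$ should have the trigonometric functions as eigenvectors. This is correct if the covariance function has period one, but not in general: the stationary kernel $\cos\pi(s-t)$ maps the constant $1$ to $(2/\pi)\sin\pi t$.

Their estimator is defined for every orthonormal basis. One may therefore ask *which basis should be declared known when only stationarity is known, and how much is then lost*. The question also arises for an image regressor, observed on a convex domain $T\subset\mathbb R^d$.

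We will see that the answer depends on the shape of $T$. For each of two worst-case criteria, defined in Section 2, the smallest loss as $\delta\to0$ has order

$$
\begin{cases}
\log^{2d}(1/\delta), & \text{if } T \text{ is a polytope, and only then},\\[2pt]
\delta^{-(d-1)/(d+1)}, & \text{if } d\ge2 \text{ and } \partial T \text{ has a } C^\infty \text{ piece of positive Gaussian curvature}.
\end{cases}
$$

So the price is $\log^4(1/\delta)$ on a square and $\delta^{-1/3}$ on a disc. On the interval it is $\log^2(1/\delta)$, whereas the trigonometric basis loses at least a multiple of $\delta^{-1/2}$.

Particular transforms have long been compared with the Karhunen–Loève basis for particular classes of spectra; see Pearl [11], Ahmed et al. [1] and, recently, Thornton [16]. Here the basis is optimized and the spectrum is arbitrary. On the interval, the estimates of Israel [9] for local cosine bases imply an upper bound of order $\log^{2+\epsilon}(1/\delta)$, and the wavelet compression of Beylkin et al. [5] suggests the exponent $2$. Hughes et al. [8] construct wave packet frames on the disc in order to count eigenvalues of limiting operators. These works give no lower bound valid for all bases, and to our knowledge the dependence of the optimal loss on $T$ has not been considered.

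The closest analytic work is that of Bampouras and Perfekt [3], who adapt partitions of unity to convex sets, and of Bampouras [2], who proves a boundary-weighted Fourier inequality for such sets. Remark 3.1 compares the latter with the inequality needed here.

Section 2 introduces the criteria and reduces them to a property of Fourier transforms. Lower bounds for every basis are derived in Section 3. In Section 4 we construct a frame adapted to $T$, and in Section 5 we turn it into an orthonormal basis. The main theorems are collected in Section 6.

## 2. The model, two criteria, and some notation

Let $T\subset\mathbb R^d$ be compact and convex with volume $|T|=1$, and let $\mathbb H$ be the real space $L^2(T)$. Its elements are extended by zero, and $\hat g(\omega)=\int g(t)e^{-i\omega\cdot t}dt$. The letters $c,C$ denote positive constants that depend only on $T$, and so do the constants in $\asymp$. "Small $\delta$" means $0<\delta\le\delta_0(T)$. We write $L=\log(1/\delta)$.

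For a finite measure $\mu$ on $\mathbb R^d$, let $\Sigma_\mu$ be the operator on $\mathbb H$ with kernel $\int\cos(\omega\cdot(s-t))\,\mu(d\omega)$. Then

$$
\langle\Sigma_\mu g,g\rangle=\int|\hat g|^2d\mu,\qquad \operatorname{tr}\Sigma_\mu=\mu(\mathbb R^d).
$$

**Assumption 2.1.** The regressor $X$ is the restriction to $T$ of a mean-square continuous, second order stationary field of variance one. Thus its covariance operator lies in $\mathcal S=\{\Sigma_\mu:\mu\text{ a probability measure}\}$.

Fix an orthonormal basis $\mathbf p=(p_k)$ of $\mathbb H$ and put

$$
\mathcal P\Sigma=\sum_k\langle\Sigma p_k,p_k\rangle\,p_k\otimes p_k .
$$

We observe i.i.d. copies of $(X,\eta)$, where $\eta=\eta_0+\langle X,f\rangle+\varepsilon$, with a centered error of finite variance that is independent of $X$. If $\Sigma_n$ is the sample covariance operator, the estimator of [13] is

$$
(\delta I+\mathcal P\Sigma_n)^{-1}\,\frac1n\sum_{i=1}^n\eta_i(X_i-\bar X).
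$$

By the strong law it converges to $f_\delta=(\delta I+\mathcal P\Sigma)^{-1}\Sigma f$. Our first criterion compares the standard deviations of the fitted and the true predictor:

$$
R_1(\mathbf p,\delta)=\sup_{\Sigma\in\mathcal S}\ \sup_{f:\,\Sigma f\ne0}\frac{\|\Sigma^{1/2}f_\delta\|}{\|\Sigma^{1/2}f\|}. \tag{2.1}
$$

The worst relative prediction error $\|\Sigma^{1/2}(f_\delta-f)\|/\|\Sigma^{1/2}f\|$ differs from $R_1$ by at most one.

Next let $\varphi(x)=\varphi_\delta(x)=x/(\delta+x)$, and let $N(\Sigma)=\operatorname{tr}\varphi(\Sigma)$ be the effective dimension. The second criterion is

$$
R_2(\mathbf p,\delta)=\sup_{\Sigma\in\mathcal S}\frac{N(\mathcal P\Sigma)}{N(\Sigma)}. \tag{2.2}
$$

If a centered $X$ is observed in white noise of intensity $\delta$, then $\delta N(\Sigma)$ is the mean square error of the best linear filter. Likewise $\delta N(\mathcal P\Sigma)$ is that of the best filter diagonal in $\mathbf p$.

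The ratios in (2.1) and (2.2) are at most one when $\mathbf p$ is an eigenbasis of $\Sigma$. From now on $R$ stands for either $R_1$ or $R_2$, and our object is

$$
R_T(\delta)=\inf_{\mathbf p}R(\mathbf p,\delta).
$$

The function $\varphi$ is increasing and subadditive, $\varphi(x)\le x/\delta$, and

$$
\varphi(2x+2y)\le2\varphi(x)+2\varphi(y). \tag{2.3}
$$

For any countable system $\mathbf p$ in $\mathbb H$ define

$$
K_0(\mathbf p,\delta)=\sup_\omega\sum_k\varphi\big(|\hat p_k(\omega)|^2\big),\qquad
K_1(\mathbf p,\delta)=\sup_\mu\sum_k\varphi\Big(\int|\hat p_k|^2d\mu\Big),
$$

where $\mu$ runs over the probability measures carried by a translate of $[0,1]^d$. Clearly $K_0\le K_1$.

**Lemma 2.1.** *For every orthonormal basis and $0<\delta\le1$,*

$$
\tfrac12K_0(\mathbf p,\delta)\le R(\mathbf p,\delta)\le CK_1(\mathbf p,\delta).
$$

*Proof.* The inner supremum in (2.1) is the norm of $H=\Sigma^{1/2}(\delta I+\mathcal P\Sigma)^{-1}\Sigma^{1/2}$, and $\operatorname{tr}H=N(\mathcal P\Sigma)$. If $\mu$ is the point mass at $\omega$, this trace equals $\sum_k\varphi(|\hat p_k(\omega)|^2)$, and $\Sigma_\mu$ has rank at most two. Both lower bounds follow.

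By the Cauchy–Schwarz inequality,

$$
|\hat g(\omega)|^2\le K_0\sum_k\langle g,p_k\rangle^2\big(\delta+|\hat p_k(\omega)|^2\big).
$$

Integration gives $\Sigma\le K_0(\delta I+\mathcal P\Sigma)$ for $\Sigma\in\mathcal S$. Hence $R_1\le K_0$.

For $R_2$, partition $\mathbb R^d$ into unit cubes $Q$. Since $K_1\ge1/2$, subadditivity yields

$$
N(\mathcal P\Sigma_\mu)\le\sum_Q\min\{K_1,\mu(Q)/\delta\}\le2K_1\sum_Q\min\{1,\mu(Q)/\delta\}.
$$

Choose $\mu'\le\mu$ with $\mu'(Q)=\min\{\mu(Q),\delta\}$. Sobolev's inequality on each cube and the boundedness of $T$ give $\sum_Q\sup_Q|\hat g|^2\le C\|g\|^2$, so that $\|\Sigma_{\mu'}\|\le C\delta$. Therefore

$$
N(\Sigma_\mu)\ge N(\Sigma_{\mu'})\ge c\,\delta^{-1}\operatorname{tr}\Sigma_{\mu'}=c\sum_Q\min\{1,\mu(Q)/\delta\}.\qquad\square
$$

**Example 2.1.** Let $T=[0,1]$. Since $\int_0^1\sin(2\pi kt)\cos(\pi t)\,dt=4k/(\pi(4k^2-1))$, the choice $\omega=\pi$ shows that the trigonometric basis has $R\ge c\,\delta^{-1/2}$.

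The geometry of $T$ enters through its Macbeath regions $t+S_t$, where

$$
S_t=(T-t)\cap(t-T),\qquad u(t)=|S_t|\le1 .
$$

Put

$$
v(\epsilon)=|\{t\in T:u(t)\le\epsilon\}|,\qquad
J(\epsilon)=\int_T\frac{dt}{\max\{u(t),\epsilon\}}=\int_\epsilon^\infty\frac{v(x)}{x^2}\,dx .
$$

Bárány and Larman [4] prove that, for small $\epsilon$,

$$
c\,\epsilon\log^{d-1}(1/\epsilon)\le v(\epsilon)\le C\epsilon^{2/(d+1)}, \tag{2.4}
$$

$$
v(\epsilon)\le C\epsilon\log^{d-1}(1/\epsilon)\quad\text{if } T \text{ is a polytope}. \tag{2.5}
$$

They state these bounds for the least volume of a cap containing $t$, and show that this volume is comparable to $u(t)$ when either is small. For $d=1$ we simply have $v(\epsilon)=\epsilon$. By (2.4),

$$
J(\epsilon)\ge c\log^d(1/\epsilon)\quad\text{for small }\epsilon. \tag{2.6}
$$

## 3. Lower bounds for an arbitrary basis

A basis must represent the part of $T$ near the boundary, and a function with mass there has a spread-out Fourier transform. We measure the spread of $g\in L^2(\mathbb R^d)$ by

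$$
\Phi(g)=(2\pi)^{-d}\int\varphi(|\hat g|^2)\,d\omega .
$$

For $q\in\mathbb H$, the set $E=\{|\hat q|^2>\delta\}$ is bounded and symmetric, and

$$
(2\pi)^{-d}|E|\le2\Phi(q),\qquad(2\pi)^{-d}\int_{E^c}|\hat q|^2\le2\delta\,\Phi(q). \tag{3.1}
$$

**Lemma 3.1.** *Let $W:T\to\mathbb R$ be bounded and measurable. Suppose that $\int_TWq^2\le\Phi(q)$ for all $q\in\mathbb H$ with $\|q\|\le1$. Then every orthonormal basis satisfies $K_0(\mathbf p,\delta)\ge\frac12\int_TW$.*

*Proof.* Let $\hat G$ be the indicator of $[-\Omega,\Omega]^d$, and let $\nu=\|G\|^2=(\Omega/\pi)^d$. Put $g_k=G*p_k$ and $q_k=1_Tg_k$. Then $\|q_k\|\le1$ and $\sum_k\Phi(g_k)\le\nu K_0$. By (2.3),

$$
\int_TWg_k^2\le\Phi(q_k)\le2\Phi(g_k)+\frac2\delta\int_{T^c}g_k^2 .
$$

Parseval's identity gives $\sum_kg_k^2=G^2*1_T$. As $\Omega\to\infty$, the functions $G^2/\nu$ form an approximate identity, so $\nu^{-1}\sum_kg_k^2\to1_T$ in $L^1(\mathbb R^d)$. Sum the display over $k$, divide by $\nu$, and pass to the limit. $\square$

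**Lemma 3.2.** *Let $g\in L^2(0,\infty)$ be complex valued and $F(s)=\int_0^\infty g(x)e^{isx}dx$. Let $E\subset\mathbb R$ have measure $m<\infty$, and put $b=(2\pi)^{-1}\int_{E^c}|F|^2$. Then, for $\Lambda>1$ and $\tau>0$,*

$$
\int_0^\infty\frac{|g(x)|^2}{\max\{x,\tau\}^d}\,dx\le\Big(\frac{8m}{\log\Lambda}\Big)^d\|g\|^2+\tau^{-d}\big(\Lambda^{-1/4}\|g\|^2+\Lambda^{3/4}b\big).
$$

*Proof.* If $m=0$, then $b=\|g\|^2$ and the claim is obvious. Otherwise let $O$ be the outer function on the upper half-plane with $|O|^2=1$ on $E$ and $|O|^2=\Lambda$ on $E^c$. The Poisson kernel at height $m$ is at most $1/(\pi m)$, so it gives $E$ mass less than $1/2$. Hence $|O(s+im)|^2\ge\Lambda^{1/2}$ for all $s$.

The function $FO$ lies in the Hardy space $H^2$, so its $L^2$ norm at height $m$ is at most its norm on the real line. By Plancherel's theorem,

$$
\int_0^\infty|g(x)|^2e^{-2mx}dx\le\Lambda^{-1/2}\|g\|^2+\Lambda^{1/2}b .
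$$

Put $x_0=(\log\Lambda)/(8m)$. For $x\le x_0$ use $e^{-2mx}\ge\Lambda^{-1/4}$ and bound the weight by $\tau^{-d}$. For $x>x_0$ bound the weight by $x_0^{-d}$. $\square$

**Theorem 3.1.** *For small $\delta$, every orthonormal basis satisfies*

$$
K_0(\mathbf p,\delta)\ge cL^dJ\big(\delta^{1/(8d)}\big).
$$

*Proof.* Let $q\in\mathbb H$ with $\|q\|\le1$, and let $E$ be as in (3.1). For a unit vector $\theta$ write

$$
h(\theta)=\max_{t\in T}t\cdot\theta,\qquad m(\omega,\theta)=|\{s\in\mathbb R:\omega+s\theta\in E\}| .
$$

For almost every $\omega'\perp\theta$ we may apply Lemma 3.2 to

$$
g(x)=\int_{\theta^\perp}q\big(t'+(h(\theta)-x)\theta\big)e^{-i\omega'\cdot t'}dt'
$$

and the set $\{s:\omega'+s\theta\in E\}$. Here $|F(s)|=|\hat q(\omega'+s\theta)|$. Take $\Lambda=\delta^{-1/2}$ and $\tau=\delta^{1/(8d)}$, so that $\tau^{-d}\Lambda^{-1/4}=1$ and $\tau^{-d}\Lambda^{3/4}=\delta^{-1/2}$. Integrating over $\omega'$ and using Plancherel's theorem and (3.1), we find

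$$
\int_T\frac{q(t)^2\,dt}{\max\{h(\theta)-t\cdot\theta,\tau\}^d}
\le\frac C{L^d}\int|\hat q(\omega)|^2m(\omega,\theta)^dd\omega+\|q\|^2+2\delta^{1/2}\Phi(q).
$$

The integral of $|s|^{d-1}$ over a set of measure $m$ is at least $cm^d$. Polar coordinates around $\omega$ therefore give

$$
\int m(\omega,\theta)^dd\theta\le C|E|\le C\Phi(q).
$$

(For $d=1$ the sphere carries counting measure.) Integration over $\theta$ now yields

$$
\int_TW_0\,q^2\le CL^{-d}\Phi(q)+C\|q\|^2, \tag{3.2}
$$

where

$$
W_0(t)=\int\frac{d\theta}{\max\{h(\theta)-t\cdot\theta,\tau\}^d}=d\,\big|\{y\in Y_t:|y|\le1/\tau\}\big|
$$

and $Y_t$ is the polar body of $T-t$.

Let $t$ be interior to $T$. The polar body of $S_t$ is $S_t^\circ=\operatorname{conv}(Y_t\cup-Y_t)\subset Y_t-Y_t$. The Rogers–Shephard inequality gives $|Y_t-Y_t|\le4^d|Y_t|$, and John's theorem gives $|S_t||S_t^\circ|\ge c$; see [14]. Thus $|Y_t|\ge c/u(t)$.

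If $Y_t$ lies in the ball of radius $1/\tau$, it follows that $W_0(t)\ge c/u(t)$. If not, $Y_t$ contains a point of norm $1/\tau$. It also contains the ball of radius $1/\operatorname{diam}T$, so convexity gives $W_0(t)\ge c/\tau$. Hence $\int_TW_0\ge cJ(\tau)$.

By (3.2), Lemma 3.1 applies to $W=cL^d(W_0-C)$. Since $J(\tau)\to\infty$ as $\delta\to0$, the theorem follows. $\square$

**Remark 3.1.** Bampouras [2] proves $\int_Tq^2/u\le C\|\hat q\|_1^2$, also by way of polar bodies. This does not suffice here, because $\Phi(q)$ does not control $\|\hat q\|_1$. Inequality (3.2) needs only that $\hat q$ be small off $E$, and it gains the factor $L^d$.

For curved boundaries a different argument gives more. It uses a kernel estimate of the type in Tomas's proof of the restriction theorem [17]. The kernel is given vanishing moments, and its negative part is placed outside $T$.

**Theorem 3.2.** *Suppose that $\partial T$ is $C^\infty$ near a point at which $m\ge1$ principal curvatures are nonzero. Then, for small $\delta$, every orthonormal basis satisfies*

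$$
K_0(\mathbf p,\delta)\ge c\,\delta^{-m/(m+2)} .
$$

*Proof.* After a rigid motion the point is the origin, and near it $T=\{(t',t_d):t_d\ge\gamma(t')\}$ with $\gamma$ smooth. Take a nonzero smooth $\chi$ on $\mathbb R^{d-1}$ with $0\le\chi\le1$, supported close to the origin. The method of stationary phase [15, Chapter VIII] gives

$$
\Big|\int\chi(t')e^{-i(\xi'\cdot t'+\xi_d\gamma(t'))}dt'\Big|\le C|\xi|^{-m/2}. \tag{3.3}
$$

Take a nonzero, nonnegative smooth bump in $(0,1)$. Subtract a smooth function supported in $(-1,0)$ that has the same moments of orders $0,\dots,d-1$, and normalize. This gives a function $\kappa$ with $|\kappa|\le1$ and $|\hat\kappa(y)|\le C|y|^{m/2}$. Put

$$
\tau=\delta^{2/(m+2)},\qquad\Gamma(t)=\chi(t')\,\kappa\big((t_d-\gamma(t'))/\tau\big).
$$

For small $\delta$ we have $|\Gamma|\le1$, $\Gamma\ge0$ on $T$, and $\int_T\Gamma=c\tau$. Moreover $\hat\Gamma(\xi)$ is $\tau\hat\kappa(\tau\xi_d)$ times the integral in (3.3). Hence $\|\hat\Gamma\|_\infty\le C\tau^{1+m/2}=C\delta$.

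Let $q\in\mathbb H$ with $\|q\|\le1$. Write $q=g+r$ on $\mathbb R^d$, where $\hat g=1_E\hat q$. By (3.1), $\|r\|^2\le2\delta\Phi(q)$ and

$$
\Big|\int_{\mathbb R^d}\Gamma g^2\Big|\le\|\hat\Gamma\|_\infty\|\hat g\|_1^2\le C\delta|E|\le C\delta\Phi(q).
$$

Outside $T$ we have $g=-r$, and so $\int_T\Gamma g^2\le C\delta\Phi(q)$ as well. Since $0\le\Gamma\le1$ on $T$,

$$
\int_T\Gamma q^2\le2\int_T\Gamma g^2+2\|r\|^2\le C\delta\Phi(q).
$$

Lemma 3.1 with $W=\Gamma/(C\delta)$ gives $K_0\ge c\tau/\delta$. $\square$

## 4. A frame adapted to the domain

We will use Fourier series on boxes shaped like the Macbeath regions. This requires windows whose squares add up to one. To obtain the exact power of the logarithm, their Fourier transforms must fall to $e^{-M}$ within a frequency range $O(M)$. We combine two familiar devices: cutoffs obtained by repeated convolution [7, Section 1.4], and the Fejér–Riesz factorization used for wavelet filters [6].

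For an integer $M\ge1$ put $\psi_M(\xi)=M^{1/3}|\xi|^{2/3}$. For an absolutely convergent sum $G(x)=\sum_\xi G_\xi e^{i\xi\cdot x}$ define

$$
\|G\|_{M,\lambda}=\sum_\xi|G_\xi|e^{\lambda\psi_M(\xi)} .
$$

This norm is submultiplicative, because $\psi_M$ is subadditive.

Let $\alpha=\pi/(5d)$ and $\sigma=\alpha/6$. Fix a probability density $\beta$ on $[-\sigma/2,\sigma/2]$ with $|\hat\beta(\xi)|\le Ce^{-c|\xi|^{2/3}}$, for instance a bump of Gevrey order $3/2$. The $M$-fold convolution $\beta_M$ of $M\beta(M\,\cdot)$ is a probability density on the same interval, and

$$
|\hat\beta_M(\xi)|=|\hat\beta(\xi/M)|^M\le e^{CM-c\psi_M(\xi)}. \tag{4.1}
$$

No constant in this section depends on $M$.

**Lemma 4.1.** *There is $\lambda>0$ such that for every $M$ there are $2\pi$-periodic complex functions $a_M,b_M$ with*

$$
|a_M|^2+|b_M|^2=1,\qquad\|a_M\|_{M,\lambda}+\|b_M\|_{M,\lambda}\le e^{CM},
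$$

*where $a_M(x)=0$ for $\alpha\le|x|\le\pi$ and $b_M(x)=0$ for $|x|\le\sigma$.*

*Proof.* We work on the circle. Let $F$ be the convolution of $1_{[-3\sigma,3\sigma]}$ with the probability density proportional to $\cos^{2M}(x/2)$. It is a trigonometric polynomial of degree at most $M$ with values in $[0,1]$. Moreover $F\le Ce^{-cM}$ for $|x|\ge4\sigma$, and $1-F\le Ce^{-cM}$ for $|x|\le2\sigma$. By the Fejér–Riesz theorem, $F=|a|^2$ and $1-F=|b|^2$ for trigonometric polynomials $a,b$ of degree at most $M$.

Put $\chi_1=1_{[-5\sigma,5\sigma]}*\beta_M$ and $\chi_2=1-1_{[-3\sigma/2,3\sigma/2]}*\beta_M$. Then $|\chi_1a|^2+|\chi_2b|^2=1-\rho$, where

$$
0\le\rho=(1-\chi_1^2)F+(1-\chi_2^2)(1-F)\le Ce^{-cM}.
$$

By (4.1) there is $\lambda_0>0$ such that $a,b,\chi_1,\chi_2$, and hence $\rho$, have $\|\cdot\|_{M,\lambda_0}$-norm at most $e^{CM}$. The Fourier coefficients of $\rho$ thus satisfy

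$$
|\rho_n|\le\min\big\{Ce^{-cM},\ e^{CM-\lambda_0\psi_M(n)}\big\}.
$$

Take a geometric mean with a sufficiently small weight on the second bound. This gives $|\rho_n|\le Ce^{-cM/2-2\lambda\psi_M(n)}$ for some $\lambda\in(0,\lambda_0)$. Hence $\|\rho\|_{M,\lambda}\le1/2$ for all $M$ at least some $M_0$.

The binomial series now gives $\|(1-\rho)^{-1/2}\|_{M,\lambda}\le\sqrt2$, and we take

$$
a_M=\chi_1a(1-\rho)^{-1/2},\qquad b_M=\chi_2b(1-\rho)^{-1/2}.
$$

For $M<M_0$ we use the functions constructed for $M_0$. $\square$

The following covering is standard; compare [3, 4]. Let $t$ be interior to $T$, and let $t'=t+ry$ with $y\in S_t$ and $0\le r<1$. Then

$$
(1-r)S_t\subset S_{t'}\subset(1+r)S_t. \tag{4.2}
$$

The first inclusion follows from the convexity of $S_t$. The second follows from the identity $(1+r)t\pm z=(t'\pm z)+r(t-y)$. Applying (4.2) at a common point, we see that if $r\le1/5$ and $t+rS_t$ meets $t'+rS_{t'}$, then

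$$
S_{t'}\subset\tfrac32S_t,\qquad t'+rS_{t'}\subset t+4rS_t. \tag{4.3}
$$

Let $r_0=1/(120d)$. Choose a maximal family of interior points $t_1,t_2,\dots$ for which the sets $t_j+r_0S_{t_j}$ are disjoint. By (4.3), the sets $t_j+4r_0S_{t_j}$ cover the interior of $T$. Put

$$
u_j=u(t_j),\qquad s_j=\lfloor\log(1/u_j)\rfloor,\qquad n_s=\#\{j:s_j=s\}.
$$

The disjoint sets have volumes $r_0^du_j$, and $u\asymp u_j$ on them. Hence

$$
n_s\le Ce^sv(Ce^{-s}),\qquad\sum_j\min\{1,u_j/\delta\}\le CJ(\delta). \tag{4.4}
$$

By Auerbach's lemma there are matrices $A_j$ with $S_{t_j}\subset A_j[-\pi,\pi]^d\subset d\,S_{t_j}$. Introduce coordinates $x_j(t)=A_j^{-1}(t-t_j)$, with components $x_{jr}$, and boxes

$$
B_j=\{t:|x_j(t)|_\infty\le\alpha\}\subset t_j+\tfrac15S_{t_j},\qquad Z_j=\{t:|x_j(t)|_\infty\le\pi\}.
$$

Both boxes have volume comparable to $u_j$.

Call $i$ and $j$ *neighbors* if $B_i$ meets $B_j$; we allow $i=j$. In that case (4.3) shows that $u_i\asymp u_j$, $\|A_i^{-1}A_j\|\le C$ and $B_j\subset Z_i$. It also shows that the disjoint sets $t_i+r_0S_{t_i}$ lie in $t_j+S_{t_j}$. So each $j$ has at most $C$ neighbors.

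Assign integers $M_j$ to the boxes in one of two ways:

$$
M_j=M\ \text{ for all } j,\qquad\text{or}\qquad M_j=1+s_j\ \text{ for all } j. \tag{4.5}
$$

In both cases $M_i\asymp M_j$ for neighbors. Put

$$
\vartheta_j=1_{B_j}\prod_{r=1}^d|a_{M_j}(x_{jr})|^2 .
$$

This function equals one on $t_j+4r_0S_{t_j}$, where $|x_j|_\infty\le\sigma$. By telescoping, $\sum_j\vartheta_j\prod_{i<j}(1-\vartheta_i)=1$ in the interior of $T$. Only neighbors of $j$ affect the $j$th term, and on $Z_i$ we have

$$
1-\vartheta_i=\sum_{r=1}^d|b_{M_i}(x_{ir})|^2\prod_{r'<r}|a_{M_i}(x_{ir'})|^2 .
$$

Expand the products and split each squared modulus into two real squares. We obtain families $\mathcal W_j$, each of at most $C$ real functions supported in $B_j$, such that

$$
\sum_j\sum_{w\in\mathcal W_j}w^2=1\quad\text{in the interior of }T. \tag{4.6}
$$

With $\operatorname{cas}=\cos+\sin$, let $\boldsymbol\phi$ be the system

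$$
\phi_{w,l}=|Z_j|^{-1/2}\,w\,\operatorname{cas}(l\cdot x_j),\qquad w\in\mathcal W_j,\ \ l\in\mathbb Z^d,\ \ j\ge1 .
$$

**Theorem 4.1.** *For either choice in (4.5), $\boldsymbol\phi$ is a Parseval frame, that is, $\sum_\phi\langle g,\phi\rangle^2=\|g\|^2$ for $g\in\mathbb H$. For all $\delta>0$,*

$$
K_1(\boldsymbol\phi,\delta)\le C\sum_j\min\Big\{\frac{u_j}\delta,\ M_j^{-d/2}\big(M_j+\log_+(u_j/\delta)\big)^{3d/2}\Big\}. \tag{4.7}
$$

*For $w\in\mathcal W_j$, $l\in\mathbb Z^d$ and all $\delta>0$,*

$$
\sum_\phi\varphi_\delta\big(\langle\phi_{w,l},\phi\rangle^2\big)\le C\big(M_j+\log_+(1/\delta)\big)^{3d/2}. \tag{4.8}
$$

*Proof.* The functions $|Z_j|^{-1/2}\operatorname{cas}(l\cdot x_j)$ form an orthonormal basis of $L^2(Z_j)$. Together with (4.6) this gives the frame property. It also gives

$$
\sum_l|\hat\phi_{w,l}(\omega)|^2=\|w\|^2\le u_j. \tag{4.9}
$$

Regard $w\in\mathcal W_j$ as a function $w^\#$ of $x=x_j$. By construction,

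$$
w^\#(x)=G(x)\prod_{r=1}^d(1_{[-2,2]}*\beta_{M_j})(x_r),
$$

where $G$ is the real or imaginary part of a product of at most $C$ factors. Each factor is $a_{M_i}$ or $b_{M_i}$, with $M_i\asymp M_j$, composed with an affine function of bounded gradient. Lemma 4.1 gives $\|G\|_{M_j,c}\le e^{CM_j}$. By (4.1) and the subadditivity of $\psi_{M_j}$,

$$
|\widehat{w^\#}(\xi)|\le e^{CM_j-c\psi_{M_j}(\xi)}. \tag{4.10}
$$

If $w'\in\mathcal W_i$ for a neighbor $i$, then $ww'$ has the same form, because $B_j\subset Z_i$. So it satisfies (4.10) too.

We use the following counting estimate. Let $\xi_0\in\mathbb R^d$ and $D_l=\min_\pm|l\pm\xi_0|$. If $0\le z_l\le y\,e^{CM-c\psi_M(D_l)}$ for all $l\in\mathbb Z^d$, then

$$
\sum_l\varphi(z_l)\le C'M^{-d/2}(M+\ell)^{3d/2},\qquad\ell=\log_+(y/\delta). \tag{4.11}
$$

Indeed, let $D=C_1M^{-1/2}(M+\ell)^{3/2}$, so that $\psi_M(D)=C_1^{2/3}(M+\ell)$. At most $CD^d$ indices have $D_l\le D$. If $C_1$ is large, all the others satisfy $z_l/\delta\le\exp(-\frac c2D_l^{2/3})$, and these terms have a bounded sum.

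Let $\mu$ be a probability measure on a unit cube centered at $\omega_0$. Since $\|A_j\|\le C$, (4.10) shows that (4.11) applies to $z_l=\int|\hat\phi_{w,l}|^2d\mu$, with $M=M_j$, $y=u_j$ and $\xi_0=A_j^{\mathsf T}\omega_0$. Together with (4.9) this proves (4.7).

Finally, $\langle\phi_{w,l},\phi_{w',l'}\rangle$ vanishes unless $w'\in\mathcal W_i$ for a neighbor $i$ of $j$. In that case use the coordinates $x_i$ and apply (4.10) to $ww'$. The squared inner products, indexed by $l'$, then satisfy the hypothesis of (4.11) with $M=M_i$, $y=1$ and $\xi_0=(A_j^{-1}A_i)^{\mathsf T}l$. This proves (4.8). $\square$

## 5. From the frame to a basis

The redundancy of the frame can be removed by the shift argument in Pełczyński's decomposition method [12]. We carry out the shift on functions supported very close to $\partial T$. Their Fourier transforms are uniformly small, so the cost is only additive.

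**Theorem 5.1.** *For either choice in (4.5) there is an orthonormal basis $\mathbf p$ of $\mathbb H$ such that, for all $\delta>0$,*

$$
K_1(\mathbf p,\delta)\le2K_1(\boldsymbol\phi,\delta)+2\log^{2d}(e+1/\delta).
$$

*Proof.* Write the frame as $(\phi_i)_{i\in\mathcal I}$. Let $V:\mathbb H\to\ell^2(\mathcal I)$ be the isometry $Vg=(\langle g,\phi_i\rangle)_i$, and let $e_i$ be the coordinate vectors. For a square summable family $z$ put

$$
|z|_\delta=\Big(\sum_k\varphi_\delta(|z(k)|^2)\Big)^{1/2},\qquad[z]=\sup_{\delta>0}\frac{|z|_\delta}{\log^d(e+1/\delta)} .
$$

Both functionals are subadditive and increase with the $|z(k)|$, because $x/\sqrt{\delta+x^2}$ is increasing and concave for $x\ge0$.

Let $\phi$ be a frame element attached to box $j$, and let $0<\epsilon<1/e$ satisfy $M_j\le3\log(1/\epsilon)$. For $\delta\ge\epsilon$ we have $|\epsilon V\phi|_\delta\le\sqrt\epsilon$. For $\delta<\epsilon$, (4.8) gives $|\epsilon V\phi|_\delta\le C\log^{3d/4}(1/\delta)$. Hence

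$$
[\epsilon V\phi]\le C\log^{-d/4}(1/\epsilon). \tag{5.1}
$$

We draw two consequences.

(a) If $g$ is a finite linear combination of frame elements, then $[\epsilon Vg]\to0$ as $\epsilon\to0$. Also $[\epsilon e_i]\to0$, since $|\epsilon e_i|_\delta\le\min\{1,\epsilon/\sqrt\delta\}$.

(b) There is a sequence of pairs $(g,\epsilon)$, with $g$ a multiple of a frame element, $\|g\|=1$ and $\|\hat g\|_\infty\le\epsilon$, along which $\epsilon\to0$ and $[\epsilon Vg]\to0$. The supports of the $g$ eventually avoid any given compact subset of the interior of $T$.

To see (b), let $u_j\to0$. By (4.6), some neighbor $j'$ of $j$ has a window $w\in\mathcal W_{j'}$ with $\|w\|^2\ge cu_j$. Then $g=w/\|w\|$ is a bounded multiple of $\phi_{w,0}$, and $\|g\|_1\le\epsilon:=u_{j'}^{1/2}$. By (4.5), the bound (5.1) eventually applies. The supports behave as stated because $u$ is bounded below on compact subsets of the interior.

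Now enumerate $\{1,2,\dots\}\times\mathcal I$ as $(r_n,i_n)$, $n\ge1$. We choose pairs $(g_n,\epsilon_n)$ from (b) recursively. Given $g_1,\dots,g_{n-1}$, put

$$
h_n=\phi_{i_n}-\sum_{m<n}\langle\phi_{i_n},g_m\rangle g_m .
$$

By (a) and (b) we can choose $g_n$ with support disjoint from those of $g_1,\dots,g_{n-1}$ and $\phi_{i_1},\dots,\phi_{i_n}$, and with

$$
\epsilon_n+[\epsilon_nVg_n]+[\epsilon_ne_{i_n}]+2[\epsilon_nVh_n]\le2^{-n}. \tag{5.2}
$$

The $g_n$ are orthonormal. Let $\mathbb H_0$ be their orthogonal complement, and let $\Pi$ be the projection of $\ell^2(\mathcal I)$ onto $V\mathbb H_0$. The projection of $\phi_{i_n}=V^*e_{i_n}$ onto $\mathbb H_0$ is $h_n$. Therefore $\Pi e_{i_n}=Vh_n$.

For $r\ge0$, let $\iota_r$ embed $\ell^2(\mathcal I)$ as the $r$th summand of $\ell^2(\{0,1,\dots\}\times\mathcal I)$. Define

$$
Ug=\iota_0Vg\quad(g\in\mathbb H_0),\qquad Ug_n=\iota_{r_n-1}(I-\Pi)e_{i_n}+\iota_{r_n}\Pi e_{i_n}.
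$$

Then $U$ maps $\mathbb H_0$ isometrically onto $\iota_0\operatorname{ran}\Pi$. For each $r\ge1$ it maps the closed span of $\{g_n:r_n=r\}$ isometrically onto $\iota_{r-1}\ker\Pi\oplus\iota_r\operatorname{ran}\Pi$. These ranges are orthogonal and span the whole space, so $U$ is unitary. Let $\mathbf p$ consist of the inverse images of the coordinate vectors.

With $z_n=Ug_n-\iota_0Vg_n$ we have

$$
Ug=\iota_0Vg+\sum_n\langle g,g_n\rangle z_n,\qquad g\in\mathbb H. \tag{5.3}
$$

By (5.2), the family $z(k)=\sum_n\epsilon_n|z_n(k)|$ is square summable and $[z]\le1$. Apply (5.3) to the real and imaginary parts of $e^{-i\omega\cdot t}$. For $k=(r,i)$ and every $\omega$ we obtain

$$
|\hat p_k(\omega)|\le1_{\{r=0\}}|\hat\phi_i(\omega)|+z(k).
$$

Since $z$ does not depend on $\omega$, the theorem follows from (2.3). $\square$

## 6. The price of a fixed basis

Recall that $T$ is a convex body of volume one, that $R$ is either of the criteria (2.1) and (2.2), and that $L=\log(1/\delta)$.

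### 6.1. General domains and polytopes

**Theorem 6.1.** *For every $T$ and small $\delta$,*

$$
cL^dJ\big(\delta^{1/(8d)}\big)\le R_T(\delta)\le CL^dJ(\delta).
$$

*In particular $R_T(\delta)\ge cL^{2d}$. If $J(\epsilon^2)=O(J(\epsilon))$ as $\epsilon\to0$, then $R_T(\delta)\asymp L^dJ(\delta)$.*

*Proof.* The lower bounds follow from Lemma 2.1, Theorem 3.1 and (2.6). For the upper bound take $M_j=\lceil L\rceil$ for all $j$. By (4.7) and (4.4),

$$
K_1(\boldsymbol\phi,\delta)\le CL^d\sum_j\min\{1,u_j/\delta\}\le CL^dJ(\delta).
$$

Apply Theorem 5.1 and Lemma 2.1, and absorb the additive term by (2.6). The last assertion follows by iterating its hypothesis a bounded number of times. $\square$

**Theorem 6.2.** *We have $R_T(\delta)\asymp\log^{2d}(1/\delta)$ as $\delta\to0$ if and only if $T$ is a polytope. In that case there is one orthonormal basis, independent of $\delta$, with $R(\mathbf p,\delta)\le C\log^{2d}(1/\delta)$ for all small $\delta$.*

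*Proof.* Let $T$ be a polytope. By (2.5) and (4.4), $n_s\le C(1+s)^{d-1}$. Take $M_j=1+s_j$, which does not depend on $\delta$. If $s_j\le L$, then $M_j+\log_+(u_j/\delta)\le1+L$. Thus (4.7) gives

$$
K_1(\boldsymbol\phi,\delta)\le CL^{3d/2}\sum_{s\le L}(1+s)^{d/2-1}+C\sum_{s>L}(1+s)^{d-1}e^{L-s}\le CL^{2d}.
$$

Theorem 5.1 and Lemma 2.1 provide the basis. The lower bound is in Theorem 6.1.

Conversely, suppose that $R_T(\delta)=O(L^{2d})$. Theorem 6.1 gives $J(\epsilon)=O(\log^d(1/\epsilon))$. We use a theorem of Vernicos [18]: if the balls of radius $r$ about a point in the Hilbert geometry of $T$ have Busemann volume $O(r^d)$ as $r\to\infty$, then $T$ is a polytope.

The unit ball of the Hilbert norm at $t$ lies between $S_t$ and $2S_t$, so the density of the Busemann volume is comparable to $1/u$. The metric ball of radius $r$ about an interior point $t_0$ lies in $t_0+(1-e^{-2r})(T-t_0)$, where $u\ge e^{-2dr}u(t_0)$. Its volume is therefore at most $CJ(e^{-2dr}u(t_0))=O(r^d)$. $\square$

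### 6.2. Curved domains

**Theorem 6.3.** *Let $d\ge2$. For every $T$ there is one orthonormal basis, independent of $\delta$, with*

$$
R(\mathbf p,\delta)\le C\delta^{-(d-1)/(d+1)}\quad\text{for all small }\delta .
$$

*If $\partial T$ is $C^\infty$ near a point of positive Gaussian curvature, then $R_T(\delta)\asymp\delta^{-(d-1)/(d+1)}$ as $\delta\to0$.*

*Proof.* Suppose, more generally, that

$$
v(\epsilon)\le C\epsilon^{1-\zeta}\quad\text{for some }0<\zeta<1. \tag{6.1}
$$

Then $n_s\le Ce^{\zeta s}$. With $M_j=1$ for all $j$, (4.7) gives

$$
K_1(\boldsymbol\phi,\delta)\le C\sum_{s\le L}e^{\zeta s}(1+L-s)^{3d/2}+C\sum_{s>L}e^{\zeta s}e^{L-s}\le C\delta^{-\zeta}.
$$

By Theorem 5.1 and Lemma 2.1, one basis has $R(\mathbf p,\delta)\le C\delta^{-\zeta}$ for all small $\delta$. By (2.4), condition (6.1) always holds with $\zeta=(d-1)/(d+1)$. The lower bound follows from Lemma 2.1 and Theorem 3.2 with $m=d-1$. $\square$

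**Example 6.1.** Let $1\le m\le d-2$. Let $T$ be the product of a ball of volume one in $\mathbb R^{m+1}$ and the cube $[0,1]^{d-m-1}$. Then $u$ is the product of the corresponding functions for the two factors. For the cube this function is $\prod_r2\min\{t_r,1-t_r\}$, and its power $-2/(m+2)$ is integrable. Applying (2.4) to the ball, we obtain (6.1) with $\zeta=m/(m+2)$. Together with Theorem 3.2 this gives

$$
R_T(\delta)\asymp\delta^{-m/(m+2)} .
$$

In three dimensions the cube, the circular cylinder and the ball therefore cost $\log^6(1/\delta)$, $\delta^{-1/3}$ and $\delta^{-1/2}$, respectively.

**Remark 6.1.** In [13] the operator $\Sigma$ is assumed to be one-to-one. This restriction changes neither criterion. Mixing $\mu$ with a small multiple of a Gaussian measure makes $\Sigma_\mu$ one-to-one, and the quantities $\|H\|$, $N(\Sigma)$ and $N(\mathcal P\Sigma)$ of Section 2 are continuous in the trace norm.

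**Remark 6.2.** We have determined orders of magnitude, not leading constants. For a body covered by none of the matching statements above, the exact order remains open. The basis of Section 5 is an existence result and is not designed for computation.
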